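\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Max-Min Multi-Objective Reinforcement Learning:\\
From an Envelope Inequality to the Optimal Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park et al.\ (2024) reduced entropy-regularized max-min reinforcement learning to a convex minimization over reward weights, whose solution yields an optimal softmax policy. In this paper, we give a short and self-contained proof of this result. We move the minimizing weight slightly toward one objective and read off the optimality of its policy from a single inequality. The proof needs no duality or minimax theorem, no Lagrangian, and no concavity of the regularized objective. The same inequality gives the regularity of the weight problem and the unregularized version of the result.
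\end{abstract}

\section{Introduction and Motivation}

Multi-Objective Reinforcement Learning (MORL) studies sequential decisions that are judged by several returns at once. A traffic light, for instance, serves several roads, and a controller with a good total return may still leave one road waiting. The max-min criterion guards against this by judging a policy by its worst return.

Formally, we work with a multi-objective Markov decision process $\langle S,A,P,\mu_0,r,\gamma\rangle$. The state set $S$ and the action set $A$ are finite, $P$ is the transition kernel, $r:S\times A\to\R^K$ is the reward, and $\gamma\in[0,1)$. The initial distribution $\mu_0$ is arbitrary and may vanish on some states. Let $\Pi$ be the set of all policies, including randomized and history-dependent ones, and let $J(\pi)=\mathbb{E}_\pi[\sum_{t\ge0}\gamma^t r(s_t,a_t)]\in\R^K$. The max-min problem is
\begin{equation}\label{eq:maxmin}
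\max_{\pi\in\Pi}\ \min_{1\le k\le K}J_k(\pi).
\end{equation}

The main result of \citet[Section~4.2]{park} solves this problem, with an entropy bonus added, in two steps. First, minimize the optimal soft value of the scalar reward $w\cdot r$ over the simplex $\Delta^K=\{w\in\R^K: w\ge0,\ \sum_k w_k=1\}$, which is a convex problem. Second, play the softmax policy of the minimizer. Their proof shows that the objective is concave in the visitation frequency, invokes strong duality under Slater's condition, and solves the Karush--Kuhn--Tucker (KKT) conditions.

There is a more direct reason why the two steps work. If one return lies below the weighted average of the returns, then moving a little weight toward it lowers the optimal soft value. At a minimizing weight, therefore, no return lies below the average. The worst return of the softmax policy then equals its weighted return, and for the weighted return (with the entropy bonus) this policy is already optimal.

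This paper makes three contributions.

1) We turn the observation above into a complete proof of the main result (Theorem~\ref{thm:main}). Apart from elementary analysis, it uses only Gibbs' inequality and the contraction principle that defines the value function.

2) We obtain convexity, Lipschitz continuity and continuous differentiability in $w$ from the same inequality, in place of three separate arguments.

3) We deduce the unregularized results without the duality theorem of linear programming (LP). Together, these cover every theorem in Sections~3 and~4 of \citet{park}, with no added assumption.

\section{Value Iteration as an Upper Envelope}

For $d:S\times A\to[0,\infty)$, write $\rho_d(s)=\sum_a d(s,a)$. Let $D$ be the set of such $d$ that satisfy the balance equation
\begin{equation}\label{eq:balance}
\rho_d(s')=\mu_0(s')+\gamma\sum_{s,a}P(s'|s,a)\,d(s,a),\qquad\forall s'.
\end{equation}
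The induced policy is $\pi^d(a|s)=d(s,a)/\rho_d(s)$, chosen arbitrarily where $\rho_d(s)=0$. With the convention $0\log0=0$, the return and the entropy of $d$ are
\[
J(d)=\sum_{s,a}d(s,a)\,r(s,a),\qquad
H(d)=-\sum_{s,a}d(s,a)\log\pi^d(a|s).
\]

Each $\pi\in\Pi$ has a visitation frequency $d^\pi(s,a)=\sum_{t\ge0}\gamma^t\Pr_\pi(s_t=s,a_t=a)$ of total mass $1/(1-\gamma)$. Separating the term $t=0$ shows that $d^\pi\in D$. We have $J(\pi)=J(d^\pi)$, and we write $H(\pi)=H(d^\pi)$. For stationary $\pi$, the policy induced by $d^\pi$ agrees with $\pi$ at every visited state. Moreover, $J(\pi)$ is continuous in the stationary policy $\pi$, because the $t$-th term of $d^\pi(s,a)$ is a polynomial in $\pi$ bounded by $\gamma^t$.

Fix a temperature $\alpha\ge0$. For $w\in\R^K$ and $v\in\R^S$, put
\[
Q_{w,v}(s,a)=w\cdot r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s'),
\]
and define the Bellman operator by
\[
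(T_wv)(s)=
\begin{cases}
\alpha\log\sum_a\exp\big(Q_{w,v}(s,a)/\alpha\big),&\alpha>0,\\
\max_aQ_{w,v}(s,a),&\alpha=0.
\end{cases}
\]
This operator is monotone and satisfies $T_w(v+c)=T_wv+\gamma c$ for constants $c$. It is thus a $\gamma$-contraction in $\|\cdot\|_\infty$ and has a unique fixed point $v_w$. Set
\[
Q_w=Q_{w,v_w},\qquad \cL(w)=\mu_0\cdot v_w .
\]
For $\alpha>0$, the fixed-point equation says that
\begin{equation}\label{eq:softmax}
\pi_w(a|s)=\exp\Big(\frac{Q_w(s,a)-v_w(s)}{\alpha}\Big)
\end{equation}
sums to one over $a$. This is the softmax policy. For $\alpha=0$, let $\pi_w$ be any deterministic stationary policy that is greedy for $Q_w$.

\begin{lemma}\label{lem:envelope}
For all $\alpha\ge0$, $w\in\R^K$ and $d\in D$,
\begin{equation}\label{eq:envelope}
w\cdot J(d)+\alpha H(d)\le\cL(w),\qquad\text{with equality for }d=d^{\pi_w}.
\end{equation}
If $\alpha>0$, equality holds for no other $d$.
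\end{lemma}

\begin{proof}
For any $v\in\R^S$, multiply \eqref{eq:balance} by $v(s')$, sum over $s'$, and rearrange to get
\begin{equation}\label{eq:identity}
\mu_0\cdot v-w\cdot J(d)=\sum_{s,a}d(s,a)\,\big[v(s)-Q_{w,v}(s,a)\big].
\end{equation}
Take $v=v_w$. If $\alpha=0$, the bracket is non-negative and vanishes on greedy actions, which proves \eqref{eq:envelope}. If $\alpha>0$, the bracket equals $-\alpha\log\pi_w(a|s)$, so
\begin{equation}\label{eq:kl}
\cL(w)-w\cdot J(d)-\alpha H(d)
=\alpha\sum_s\rho_d(s)\,\mathrm{KL}\big(\pi^d(\cdot|s)\,\|\,\pi_w(\cdot|s)\big).
\end{equation}
Gibbs' inequality states that $\mathrm{KL}(p\|q)=\sum_ap_a\log(p_a/q_a)\ge0$ for probability vectors $p,q$, with equality exactly when $p=q$. This proves \eqref{eq:envelope} and shows that equality forces $d(s,a)=\rho_d(s)\pi_w(a|s)$. In that case \eqref{eq:balance} reads $\rho_d=\mu_0+\gamma\rho_dM$, where $M$ is the state transition matrix of $\pi_w$. Iterating gives $\rho_d=\sum_t\gamma^t\mu_0M^t$, so $d=d^{\pi_w}$.
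\end{proof}

Neither $v_w$ nor $\pi_w$ depends on $\mu_0$. A regularity property proved for $\cL$ therefore also holds for each function $w\mapsto v_w(s)$, by taking $\mu_0$ to be the point mass at $s$.

\begin{theorem}\label{thm:convex}
Let $\alpha\ge0$. For all $w,w'\in\R^K$,
\begin{equation}\label{eq:key}
\cL(w')-\cL(w)\le(w'-w)\cdot J(\pi_{w'}).
\end{equation}
The functions $\cL(w)$ and $v_w(s)$ are convex on $\R^K$, and they are Lipschitz in $\|\cdot\|_\infty$ with constant $C=\max_{s,a}\|r(s,a)\|_1/(1-\gamma)$.
\end{theorem}

\begin{proof}
With $d=d^{\pi_{w'}}$, \eqref{eq:envelope} is an equality at $w'$ and an inequality at $w$. Subtracting cancels the entropy and gives \eqref{eq:key}. Since $\|J(\pi)\|_1\le C$, applying \eqref{eq:key} in both orders gives the Lipschitz bound. By \eqref{eq:envelope}, $\cL$ is a maximum of affine functions of $w$, so it is convex.
\end{proof}

\section{Max-Min MORL with Entropy Regularization}

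\subsection{Regularized Formulation}

Let $\alpha>0$ throughout this section. In the labels of \citet{park}, the regularized problem and its two reformulations are
\begin{align*}
\textbf{P0}':&\quad\max_{d\in D}\ F(d),\qquad F(d):=\min_{1\le k\le K}J_k(d)+\alpha H(d),\\
\textbf{P1}':&\quad\min_{w\in\Delta^K,\ v}\ \mu_0\cdot v\quad\text{subject to } v=T_wv,\\
\textbf{P2}':&\quad\min_{w\in\Delta^K}\ \cL(w).
\end{align*}
The constraint of $\textbf{P1}'$ says that $v=v_w$, so $\textbf{P1}'$ and $\textbf{P2}'$ are the same problem. By Theorem~\ref{thm:convex}, $\textbf{P2}'$ minimizes a continuous convex function over a compact convex set, and so it has a solution.

\subsection{Optimality of the Softmax Policy}

\begin{theorem}[Main theorem]\label{thm:main}
Let $w^*$ be any solution of $\mathbf{P2}'$, and let $d^*$ be the visitation frequency of the softmax policy $\pi_{w^*}$. Then $d^*$ is the unique solution of $\mathbf{P0}'$, and
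\[
\max_{d\in D}F(d)=F(d^*)=\cL(w^*)=\min_{w\in\Delta^K}\cL(w).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:convex}, $v_w$ is continuous in $w$. Hence so are $\pi_w$, by \eqref{eq:softmax}, and $J(\pi_w)$.

Let $e_k$ be the $k$-th unit vector. For $0<\epsilon\le1$, the weight $w^\epsilon=w^*+\epsilon(e_k-w^*)$ lies in $\Delta^K$. Minimality of $w^*$ and \eqref{eq:key} give
\[
0\le\cL(w^\epsilon)-\cL(w^*)\le\epsilon\,(e_k-w^*)\cdot J(\pi_{w^\epsilon}).
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$, we obtain
\begin{equation}\label{eq:average}
w^*\cdot J(d^*)\le J_k(d^*),\qquad\forall k.
\end{equation}
A minimum is at most a weighted average, so every $d\in D$ satisfies
\[
F(d)\ \le\ w^*\cdot J(d)+\alpha H(d)
\ \overset{\eqref{eq:envelope}}{\le}\ \cL(w^*)
\ \overset{\eqref{eq:envelope}}{=}\ w^*\cdot J(d^*)+\alpha H(d^*)
\ \overset{\eqref{eq:average}}{\le}\ F(d^*).
\]
Thus $d^*$ is optimal, and the choice $d=d^*$ shows that $F(d^*)=\cL(w^*)$. For $d\ne d^*$, the second inequality is strict by Lemma~\ref{lem:envelope}.
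\end{proof}

This completes the proof of the main result. Differentiability was not needed for it, but it follows from the same inequality.

\begin{theorem}\label{thm:smooth}
For $\alpha>0$, the functions $\cL(w)$ and $v_w(s)$ are continuously differentiable on $\R^K$, and $\nabla\cL(w)=J(\pi_w)$.
\end{theorem}

\begin{proof}
Applying \eqref{eq:key} in both orders gives
\[
0\le\cL(w+h)-\cL(w)-h\cdot J(\pi_w)\le h\cdot\big(J(\pi_{w+h})-J(\pi_w)\big).
\]
Since $J(\pi_w)$ is continuous in $w$, the right side is $o(\|h\|)$, and the resulting gradient is continuous.
\end{proof}

\section{Max-Min MORL without Regularization}

We now display the temperature and write $\cL^\alpha$, $v^\alpha_w$ and $\pi^\alpha_w$. The unregularized problems are
\begin{align*}
\textbf{P0}:&\quad\max_{d\in D}\ \min_{1\le k\le K}J_k(d),\\
\textbf{P1}:&\quad\min_{w\in\Delta^K,\ v}\ \mu_0\cdot v\quad\text{subject to } v(s)\ge Q_{w,v}(s,a),\ \forall(s,a),\\
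\textbf{P2}:&\quad\min_{w\in\Delta^K}\ \cL^0(w).
\end{align*}
By Theorem~\ref{thm:convex}, \textbf{P2} is convex and has a solution. Let $m$ be its optimal value.

\subsection{An Example of Discontinuity}

\citet{park} use an example of \citet{roijers} to show that a greedy policy need not solve \eqref{eq:maxmin}. It has one state and three actions, with rewards $(3,0)$, $(0,3)$ and $(1,1)$. On the simplex, $\cL^0(w)=3\max(w_1,w_2)/(1-\gamma)$, which is smallest at $w^*=(\frac12,\frac12)$. Both deterministic greedy policies at $w^*$ have worst return $0<m$.

The proof of Theorem~\ref{thm:main} locates the failure. The return $J(\pi^0_w)$ jumps from $(0,3)/(1-\gamma)$ to $(3,0)/(1-\gamma)$ as $w_1$ crosses $\frac12$, so the passage to the limit in \eqref{eq:average} is invalid. Regularization removes this jump.

\subsection{Equivalence of the Three Problems}

\begin{theorem}\label{thm:lp}
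\textbf{P1} has optimal value $m$. If $w^*$ solves \textbf{P2}, then $(w^*,v^0_{w^*})$ solves \textbf{P1}. If $(w,v)$ solves \textbf{P1}, then $w$ solves \textbf{P2}. The functions $\cL^0(w)$ and $v^0_w(s)$ are piecewise-linear on $\R^K$, with at most $|A|^{|S|}$ pieces.
\end{theorem}

\begin{proof}
Fix $w\in\Delta^K$. If $(w,v)$ is feasible in \textbf{P1}, then \eqref{eq:identity} with $d=d^{\pi^0_w}$ gives
\[
\mu_0\cdot v\ge w\cdot J(\pi^0_w)=\cL^0(w).
\]
The feasible pair $(w,v^0_w)$ attains this bound. Minimizing over $v$ thus turns \textbf{P1} into \textbf{P2}, which proves the first three claims. For every $w\in\R^K$, Lemma~\ref{lem:envelope} shows that $\cL^0(w)$ is the maximum of $w\cdot J(\pi)$ over the $|A|^{|S|}$ deterministic stationary policies. This proves the last claim.
\end{proof}

\begin{theorem}\label{thm:limit}
Both \eqref{eq:maxmin} and \textbf{P0} have optimal value $m$, attained by a stationary policy. More precisely, for $\alpha>0$ let $w_\alpha$ solve $\mathbf{P2}'$ and let $\sigma_\alpha=\pi^\alpha_{w_\alpha}$. Then
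\begin{equation}\label{eq:gap}
\min_kJ_k(\sigma_\alpha)\ge m-\frac{\alpha\log|A|}{1-\gamma},
\end{equation}
and every limit point of $\sigma_\alpha$ as $\alpha\to0$ solves \eqref{eq:maxmin}.
\end{theorem}

\begin{proof}
If $w^*$ solves \textbf{P2}, then \eqref{eq:envelope} gives $\min_kJ_k(d)\le w^*\cdot J(d)\le m$ for every $d\in D$. In particular, no policy in $\Pi$ has worst return above $m$.

Conversely, the entropy of an action distribution lies in $[0,\log|A|]$, so $0\le H(\pi)\le\log|A|/(1-\gamma)$. By \eqref{eq:envelope}, it follows that $\cL^\alpha(w)\ge w\cdot J(\pi^0_w)=\cL^0(w)\ge m$ on $\Delta^K$. Theorem~\ref{thm:main} gives $\min_kJ_k(\sigma_\alpha)=\cL^\alpha(w_\alpha)-\alpha H(\sigma_\alpha)$, and \eqref{eq:gap} follows. The stationary policies form a compact set on which $J$ is continuous. Hence a limit point of $\sigma_\alpha$ exists, and each one has worst return at least $m$.
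\end{proof}

\section{Related Works}

The closest work is \citet{park}, to whom the reformulations are due. Table~\ref{tab:compare} matches their results with the proofs given here. Their gradient estimator and its consistency (their Theorem~5.1) are separate from the reformulation and are not treated here. \citet{byeon} take the equivalence of $\textbf{P0}'$ and $\textbf{P2}'$ from that paper as the starting point of a game-theoretic algorithm. They observe that the minimax theorem does not apply directly, because the value is not concave in the policy. They also note that regularization changes the value by $O(\alpha)$, as in \eqref{eq:gap}.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}XXl@{}}
\toprule
Result in \citet{park}&Their argument&Proof here\\
\midrule
$\textbf{P0}'\equiv\textbf{P1}'\equiv\textbf{P2}'$ and policy recovery (Section 4.2, Theorem 4.2)&Log-sum inequality, strong duality, KKT conditions&Theorem~\ref{thm:main}\\
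Convexity (Theorems 3.1, 4.1)&Two inductions, H\"older's inequality&Theorem~\ref{thm:convex}\\
Lipschitz continuity (Theorem 4.4)&Jacobian bound, mean value theorem&Theorem~\ref{thm:convex}\\
Differentiability (Theorem 4.3)&Implicit function theorem&Theorem~\ref{thm:smooth}\\
$\textbf{P1}\equiv\textbf{P2}$ (Theorem 3.2)&LP form of value iteration&Theorem~\ref{thm:lp}\\
Piecewise-linearity (Theorem 3.3)&Partition of weights, matrix inversion&Theorem~\ref{thm:lp}\\
Equal values of \textbf{P0}, \textbf{P1} (Appendix B)&LP duality&Theorem~\ref{thm:limit}\\
\bottomrule
\end{tabularx}
\caption{The earlier arguments and their replacements, all derived from Lemma~\ref{lem:envelope} and its proof.}
\label{tab:compare}
\end{table}

Related duality results also rest on convexity on the policy side. \citet{neu} treat entropy-regularized control as a convex program in the visitation frequency. For constrained problems, \citet{paternain} prove that a perturbation function is concave. \citet{ying} prove the analogue of the gradient formula in Theorem~\ref{thm:smooth} under a state coverage assumption. \citet{lu} obtain smoothness without coverage, and prove strong duality by concavity in the visitation frequency and Slater's condition. One can also prove Theorem~\ref{thm:main} with the minimax theorem of \citet{sion}. That route needs both the minimax theorem and the concavity of $H$, and it still needs Lemma~\ref{lem:envelope} to identify the value and the policy. Our proof keeps only the lemma.

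The individual devices we use are known. Identity \eqref{eq:identity} is the usual weak duality computation for Markov decision processes \citep{puterman}, and \eqref{eq:kl} is the soft sub-optimality lemma of \citet[Lemma~26]{mei}. Inequality \eqref{eq:key} and its use in Theorem~\ref{thm:smooth} form the standard envelope argument associated with \citet{danskin}. The limit along a segment that gives \eqref{eq:average} is the device of \citet{minty}. Classical proofs of the convex-concave minimax theorem likewise perturb along a segment and then remove a regularizer \citep{karlin,ekeland}. Our contribution is to apply these devices to the explicit softmax policy, whose continuity makes the convex program and its dual unnecessary.

\section{Conclusion}

We have given an elementary proof that minimizing the optimal soft value over the weights solves entropy-regularized max-min MORL. The proof consists of the envelope inequality \eqref{eq:envelope} and one limit along a segment in the simplex. The regularity of the weight problem follows from the same inequality, and the unregularized equivalence follows by letting the temperature tend to zero.

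\begin{thebibliography}{99}

\bibitem[Byeon et~al.(2025)]{byeon}
Byeon, W., Park, G., Chae, J., Leshem, A., and Sung, Y.
Multi-objective reinforcement learning with max-min criterion: A game-theoretic approach.
\emph{NeurIPS}, 2025. arXiv:2510.20235.

\bibitem[Danskin(1967)]{danskin}
Danskin, J.~M.
\emph{The Theory of Max-Min and its Application to Weapons Allocation Problems}.
Springer, 1967.

\bibitem[Ekeland and Temam(1976)]{ekeland}
Ekeland, I. and Temam, R.
\emph{Convex Analysis and Variational Problems}, Chapter~VI.
North-Holland, 1976.

\bibitem[Karlin(1959)]{karlin}
Karlin, S.
\emph{Mathematical Methods and Theory in Games, Programming, and Economics}.
Addison-Wesley, 1959.

\bibitem[Lu et~al.(2026)]{lu}
Lu, M., Lin, M.~Q., Chen, M., and Vaswani, S.
Last-iterate convergence for constrained MDPs: From dual descent to primal-dual.
arXiv:2610.39524, 2026.

\bibitem[Mei et~al.(2020)]{mei}
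Mei, J., Xiao, C., Szepesv\'ari, C., and Schuurmans, D.
On the global convergence rates of softmax policy gradient methods.
\emph{ICML}, 2020.

\bibitem[Minty(1962)]{minty}
Minty, G.~J.
Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Mathematical Journal}, 29:341--346, 1962.

\bibitem[Neu et~al.(2017)]{neu}
Neu, G., Jonsson, A., and G\'omez, V.
A unified view of entropy-regularized Markov decision processes.
arXiv:1705.07798, 2017.

\bibitem[Park et~al.(2024)]{park}
Park, G., Byeon, W., Kim, S., Havakuk, E., Leshem, A., and Sung, Y.
The max-min formulation of multi-objective reinforcement learning: From theory to a model-free algorithm.
\emph{ICML}, 2024. arXiv:2406.07826.

\bibitem[Paternain et~al.(2019)]{paternain}
Paternain, S., Chamon, L.~F.~O., Calvo-Fullana, M., and Ribeiro, A.
Constrained reinforcement learning has zero duality gap.
\emph{NeurIPS}, 2019. arXiv:1910.13393.

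\bibitem[Puterman(2005)]{puterman}
Puterman, M.~L.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 2005.

\bibitem[Roijers et~al.(2013)]{roijers}
Roijers, D.~M., Vamplew, P., Whiteson, S., and Dazeley, R.
A survey of multi-objective sequential decision-making.
\emph{Journal of Artificial Intelligence Research}, 48:67--113, 2013.

\bibitem[Sion(1958)]{sion}
Sion, M.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem[Ying et~al.(2022)]{ying}
Ying, D., Ding, Y., and Lavaei, J.
A dual approach to constrained Markov decision processes with entropy regularization.
\emph{AISTATS}, 2022. arXiv:2110.08923.

\end{thebibliography}

\end{document}
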